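# Dimension-Dependent Fragility of Optimal Triangular LQG Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal controller for the $N$-player triangular LQG problem is built, like the centralized one, from Riccati equations and observers. We ask how far this analogy extends to quantitative bounds. We consider uniformly stable plants of order $n$ for which one parameter $M$ bounds the system matrices and the inverses of the control and noise weights. On this class, the peak gain of the centralized LQG loop is bounded independently of $n$. We construct two-player plants, with $M$ depending only on $\epsilon$, whose optimal triangular loop has peak gain of order at least $n^{1/2-\epsilon}$ and is destabilized by a relative error of order $n^{-1/2+\epsilon}$ in one actuator. Conversely, for each $M$ we prove an upper bound with exponent below $1/2$. If $N$ is unrestricted, $M$ is fixed and large enough, and one of the weights is within $\delta$ of being frequency independent, then the worst-case exponent is of order $\delta$. For $\delta=0$ the growth is polylogarithmic in $N$.

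## Nomenclature

- $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Transfer functions are written in bold, with $H_2$ and $H_\infty$ norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$.
- $\mathcal I_{LBT}$ is the set of lower block triangular matrices or functions, and $\mathcal P_\triangle$ extracts the lower block triangular part.
- $\mathrm{row}\{\cdot\}$, $\mathrm{col}\{\cdot\}$ and $\mathrm{diag}\{\cdot\}$ form block rows, block columns and block diagonal matrices.
- $c$ and $\bar c$ are small and large positive absolute constants, which may change between occurrences. A subscript, as in $\bar c_M$, indicates dependence on that parameter only.

## I. Introduction

Quadratic invariance [1] makes many distributed control problems convex, and several of them have explicit solutions. Lessard and Lall [2] solved the nested two-player output feedback problem. Tanaka and Parrilo [3] extended the solution to a chain of $N$ players, assuming that a certain linear system is nonsingular. Their gains come from $2N$ Riccati equations together with that linear system, which they found to be usually well-conditioned on random data. For large networks one would like a quantitative version of this result, in which well-conditioned data give moderate gains and a stability margin that does not shrink with the network. This paper determines the extent to which such a version can hold.

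The plant, with $\mathrm{col}\{z,y\}=\mathbf G\,\mathrm{col}\{w,u\}$, is
$$
\mathbf G=\begin{bmatrix}\mathbf G_{11}&\mathbf G_{12}\\ \mathbf G_{21}&\mathbf G_{22}\end{bmatrix}
=\left[\begin{array}{c|cc}A&W&B\\ \hline F&0&H\\ C&V&0\end{array}\right].
$$
Its $n$ states, $m$ inputs and $p$ measurements are divided among $N$ players, and $A,B,C\in\mathcal I_{LBT}$.

**Problem 1.** Among stabilizing $\mathbf K\in\mathcal I_{LBT}$, minimize
$$
J=\|\mathbf G_{11}+\mathbf G_{12}\mathbf Q\mathbf G_{21}\|_2,\qquad \mathbf Q=\mathbf K(I-\mathbf G_{22}\mathbf K)^{-1}.
$$

We restrict attention to plants that are far from instability and from singularity.

**Assumption 1** ($M$-regularity, $M\ge1$).

1. $A+A^T\preceq-I$.
2. Each of $A,B,C,F,H,W,V$ has norm at most $M$.
3. The *control weight* $\mathbf G_{12}^*\mathbf G_{12}$ and the *noise weight* $\mathbf G_{21}\mathbf G_{21}^*$ are at least $M^{-2}I$ on the imaginary axis, including infinity.

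These conditions imply Assumption 1 of [3]. Since $A$ is Hurwitz, stabilizing triangular controllers of finite cost correspond to rational $\mathbf Q\in H_2\cap\mathcal I_{LBT}$. The minimizer $\mathbf Q_{opt}$ over $H_2\cap\mathcal I_{LBT}$ is unique and rational [1], [3, Sec. I].

We study $\|\mathbf Q_{opt}\|_\infty$. Its reciprocal is the stability margin against additive perturbations of $\mathbf G_{22}$ [4]. It also controls disturbance amplification, because
$$
M^{-2}\|\mathbf Q\|_\infty-2M^2\le\|\mathbf G_{11}+\mathbf G_{12}\mathbf Q\mathbf G_{21}\|_\infty\le 9M^4\|\mathbf Q\|_\infty+2M^2 .
$$

Doyle [5] showed that LQG control has no universal margin, by fixing the dimension and letting the weights diverge. Here the bound on the data is fixed and the dimension grows. Kashyap and Lessard [6] proved that decentralized *state* feedback keeps the classical LQR margins when $B$ and the control penalty are block diagonal. String instability results such as [7] concern agents with integrators and local measurements. Logarithmic growth caused by triangular truncation is classical [8]. To our knowledge, polynomial growth for Problem 1 on a uniformly conditioned class has not been observed before.

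## II. Summary of the result

For $N=2$, the optimal controller of [2, Thm. 6] and [3, Thm. 1] uses gains $K_1$, $K_2=\mathrm{row}\{\bar K_2,\hat K_2\}$, $L_1=\mathrm{col}\{\hat L_1,\bar L_1\}$ and $L_2$. Here $K_1,L_2$ are the centralized gains, and $\hat K_2,\hat L_1$ come from two smaller Riccati equations. The gains $\bar K_2,\bar L_1$ solve the linear system that couples control and estimation. The controller has no feedthrough, and its input and output matrices are
$$
B_K=-\mathrm{col}\{L_1[\,I\ \ 0\,],\,L_2\},\qquad
C_K=\mathrm{row}\{K_1-EK_2,\;EK_2\},\qquad E=\mathrm{col}\{0,I\}. \tag{1}
$$
Standard estimates give the following baseline (Appendix A).

**Proposition 1.** For an $M$-regular plant, the centralized optimal controller satisfies $\|\mathbf Q\|_\infty\le\bar c_M$. If $N=2$, then $K_1,\hat K_2,\hat L_1,L_2$ and the corresponding Riccati solutions have norm at most $\bar c_M$.

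No such bound holds for the coupled gains.

**Theorem 1.** For every $\epsilon\in(0,1/2)$ there is $M\le\bar c\,\epsilon^{-6}$ with the following property. For infinitely many $n$, there is an $M$-regular two-player plant with block diagonal $A,B,C$ and $\mathbf G_{22}=I/(s+1)$ such that, with $\gamma=n^{1/2-\epsilon}/48$:

(a) $\|\mathbf Q_{opt}\|_\infty\ge\gamma$.

(b) The optimal loop loses internal stability when one particular scalar input is multiplied by any factor of at least $1+1/\gamma$.

(c) $\|\bar K_2\|\ge c_M\gamma-\bar c_M$.

(d) Every stabilizing $\mathbf K\in\mathcal I_{LBT}$ with $J^2\le(1+c_Mn^{-2\epsilon})J_{opt}^2$ has $\|\mathbf Q\|_\infty\ge\gamma/4$.

On the same plants, Proposition 1 and the small gain theorem show that the centralized controller tolerates actuator errors of size $c_M$.

With many players, polynomial growth occurs even for nearly constant weights. The control weight is the Fourier transform of a matrix measure $\psi$, which consists of a point mass $H^TH$ at $t=0$ and a density $\psi_1$. The noise weight similarly gives a measure $\phi$ with density $\phi_1$. Define
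$$
\delta_c=\int_{-\infty}^\infty\|\psi_1(t)\|\,dt,\qquad \delta_e=\int_{-\infty}^\infty\|\phi_1(t)\|\,dt .
$$
If $\delta_c=0$, a Cholesky factorization of $H^TH$ splits Problem 1 into $N$ independent estimation problems. The case $\delta_e=0$ is dual. Thus $\min\{\delta_c,\delta_e\}$ measures the distance from these separable cases.

**Theorem 2.** There is an absolute constant $M_0$ with the following property. For all $\delta_1,\delta_2\in(0,1]$ and infinitely many $N$, there is an $M_0$-regular plant with $\delta_c\le\delta_1$, $\delta_e\le\delta_2$ and
$$
\|\mathbf Q_{opt}\|_\infty\ge c\,N^{c\,\delta_1\delta_2}.
$$
Each player has one input, one measurement and eight states. The matrices $A,B,C$ are block diagonal, and $\mathbf G_{22}=I/(s+1)$.

The next result limits how much these examples can be improved.

**Theorem 3.** Every $M$-regular plant, with any $N$, $m$ and $p$, satisfies the following.

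(a) $\|\mathbf Q_{opt}\|_\infty\le\bar c_M\,n^{1/2-cM^{-12}}$.

(b) If $\min\{\delta_c,\delta_e\}\le\delta$ with $0<\delta\le c_M$, then $\|\mathbf Q_{opt}\|_\infty\le\bar c_M\,\delta^{-2}n^{\bar c_M\delta}$.

(c) If $\min\{\delta_c,\delta_e\}\log(2N)\le c_M$, then $\|\mathbf Q_{opt}\|_\infty\le\bar c_M\log^2(2N)$.

Let $\alpha(M)$ be the infimum of all $\alpha\ge0$ for which $n^{-\alpha}\|\mathbf Q_{opt}\|_\infty$ is bounded over $M$-regular plants. Define $\alpha(M,\delta)$ in the same way, under the extra condition $\min\{\delta_c,\delta_e\}\le\delta$. For $M\ge M_0$ and $\delta\in(0,1]$, the three theorems give
$$
\tfrac12-\bar c\,M^{-1/6}\le\alpha(M)\le\tfrac12-c\,M^{-12},\qquad
c\,\delta\le\alpha(M,\delta)\le\bar c_M\,\delta .
$$
The last lower bound uses Theorem 2 with $\delta_1=\delta$ and $\delta_2=1$. In particular, $\sup_M\alpha(M)=1/2$, and this supremum is not attained.

## III. Static Team Problems

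Both examples are obtained by placing a static team problem, in the sense of Radner [9], inside Problem 1.

### A. Embedding a team in a chain

Take $m$ *channels*, each with one input and one measurement. Give channel $i$ a player $\pi(i)\in\{1,\dots,N\}$ and a *stage* $\tau(i)\in\{0,\dots,\nu\}$, where $\pi$ is nondecreasing and onto. Let $\mathcal P_{\mathcal S}$ be the entrywise projection onto
$$
\mathcal S=\{X\in\mathbb R^{m\times m}: X_{ij}=0\text{ unless }\pi(i)\ge\pi(j)\text{ and }\tau(i)\ge\tau(j)\}.
$$
A *team* consists of $\pi$, $\tau$, real positive definite matrices $\Psi_0,\Phi_0$, and a real matrix $T$ with $\|T\|\le1$. Its *solution* is the unique $X\in\mathcal S$ satisfying
$$
\mathcal P_{\mathcal S}(\Psi_0X\Phi_0-T)=0. \tag{2}
$$
Put $\theta(s)=(1-s)/(1+s)$ and $\mathbf D=\mathrm{diag}\{\theta^{\tau(i)}\}$.

**Lemma 1.** Suppose $\kappa^{-2}I\preceq\Psi_0,\Phi_0\preceq\kappa^2I$. Then there is a $\bar c_\nu\kappa$-regular plant with $2\nu+2$ states per channel, block diagonal $A,B,C$ and $\mathbf G_{22}=I/(s+1)$, such that
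$$
\mathbf Q_{opt}=\frac{\mathbf DX\mathbf D^{-1}}{1+s},\qquad
\delta_c\le\bar c_\nu\|\Psi_0-I\|,\qquad \delta_e\le\bar c_\nu\|\Phi_0-I\|. \tag{3}
$$
In particular, $\mathbf Q_{opt}(0)=X$.

*Proof.* Set
$$
\mathbf G_{12}=\theta^\nu\Psi_0^{1/2}\mathbf D^{-1},\qquad
\mathbf G_{21}=\mathbf D\Phi_0^{1/2},\qquad
\mathbf G_{11}=-\frac{\theta^\nu}{1+s}\Psi_0^{-1/2}T\Phi_0^{-1/2}.
$$
For channel $i$, take minimal realizations of the following four scalar systems, where $e_i$ is the $i$-th unit vector.

| System | Input | Output is added to |
|---|---|---|
| $\theta^{\nu-\tau(i)}$ | $u_i$ | $z$, along $\Psi_0^{1/2}e_i$ |
| $\theta^{\tau(i)}$ | $(\Phi_0^{1/2}w)_i$ | $y_i$ |
| $\theta^\nu/(1+s)$ | $(T\Phi_0^{-1/2}w)_i$ | $z$, along $-\Psi_0^{-1/2}e_i$ |
| $1/(1+s)$ | $u_i$ | $y_i$ |

Their orders sum to $2\nu+2$. All poles are at $-1$, so coordinates can be chosen to give $A+A^T\preceq-I$. The matrices $A,B,C$ are block diagonal, with blocks from a finite list depending only on $\nu$. The remaining matrices have norm at most $\bar c_\nu\kappa$. Since $\mathbf D$ is unitary on the imaginary axis, both weights are at least $\kappa^{-2}I$.

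The function $\mathbf Q=\mathbf DX\mathbf D^{-1}/(1+s)$ lies in $H_2\cap\mathcal I_{LBT}$ because $X\in\mathcal S$. Moreover,
$$
\mathbf G_{12}^*(\mathbf G_{11}+\mathbf G_{12}\mathbf Q\mathbf G_{21})\mathbf G_{21}^*=\frac{\mathbf D(\Psi_0X\Phi_0-T)\mathbf D^{-1}}{1+s}.
$$
Consider an entry with $\pi(i)\ge\pi(j)$. If $\tau(i)\ge\tau(j)$, it vanishes by (2). Otherwise it is a multiple of $(1+s)^{k-1}/(1-s)^k\in H_2^\perp$, where $k=\tau(j)-\tau(i)\ge1$. The projection theorem therefore gives $\mathbf Q=\mathbf Q_{opt}$.

Finally, the control weight equals $I+\mathbf D(\Psi_0-I)\mathbf D^{-1}$. The second term is a Laurent polynomial in $\theta$ of degree at most $\nu$. Its coefficients are Fourier coefficients on $|\theta|=1$, so they have norm at most $\|\Psi_0-I\|$. Each $\theta^k$ is the transform of a measure of total variation at most $3^{|k|}$. This bounds $\delta_c$, and the argument for $\delta_e$ is identical. ∎

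For example, take $\nu=0$, $m=N$, $\Psi_0=\Phi_0=I$, and let $T$ have zero diagonal and off-diagonal entries $1/(4(i-j))$. Then $\|T\|\le1$ by Hilbert's inequality. Summing the entries of $X=\mathcal P_\triangle T$ gives $\|X\|\ge(\ln N-1)/4$. This classical example [8] shows that some growth is unavoidable in Theorem 3(c).

### B. A two-player team

The adjacency operator of the cubic tree has norm $2\sqrt2$ on $\ell^2$ [10], but norm $3$ on $\ell^\infty$. We reproduce this gap in (2).

**Proposition 2.** Let $0<\eta<\frac12\ln2$, $k\ge1$, $d=2^{k+1}-1$ and $x=\sqrt2e^{-\eta}$. There is a team with $N=2$, $\nu=5$, $m=6d$ and $\kappa\le\bar c\,\eta^{-6}$ whose solution has the diagonal entry $x^k/4$ in a channel of player 2.

*Proof.* **Step 1: A matrix equation on a tree.** Take the complete binary tree of height $k$, which has $d$ vertices. Let $h(v)$ be the height of $v$, with leaves at height $0$. Color the edges with colors $1,2,3$ so that edges sharing a vertex differ. Let $S_i$ be the adjacency matrix of the edges of color $i$. Define positive diagonal matrices $\Delta_i$ by
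$$
(\Delta_i)_{vv}^2=\begin{cases}
\sqrt2\cosh\eta&\text{if the edge from $v$ to its parent has color }i,\\
\sqrt2\sinh\eta&\text{if $v$ is the root and no edge at $v$ has color }i,\\
(\cosh\eta)/\sqrt2&\text{otherwise.}
\end{cases}
$$
Each $\Delta_i\pm S_i$ is a direct sum of scalars and $2\times2$ blocks. Every $2\times2$ block has determinant $\cosh\eta-1\ge\eta^2/2$ and positive trace at most $3$. The scalars lie in $[\eta^2/6,3]$. Hence
$$
(\eta^2/6)I\preceq\Delta_i\pm S_i\preceq3I. \tag{4}
$$
List the six pairs $(\Delta_i\pm S_i,\ \Delta_i\mp S_i)$ as $(U_j,U_j')$, and put $Z=\frac14\mathrm{diag}\{x^{h(v)}\}$. Then
$$
\sum_{j=1}^6U_jZU_j'=2\sum_{i=1}^3(\Delta_iZ\Delta_i-S_iZS_i). \tag{5}
$$
The matrix $\sum_iS_iZS_i$ is diagonal, and its entry at $v$ is the sum of $Z_{v'v'}$ over the neighbors $v'$ of $v$. Also, $\sum_i(\Delta_i)_{vv}^2$ equals $2/x$ at the root and $x+2/x$ elsewhere. Thus (5) is diagonal, with entries
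$$
\begin{aligned}
&\tfrac12\big[(2/x)x^k-2x^{k-1}\big]=0&&\text{at the root,}\\
&\tfrac12\big[(x+2/x)x^h-x^{h+1}-2x^{h-1}\big]=0&&\text{at heights }0<h<k,\\
&\tfrac12\big[(x+2/x)-x\big]=1/x&&\text{at the leaves.}
\end{aligned}
$$
Since $x>1$, its norm is at most $1$.

**Step 2: Realization by two players.** Put $\lambda=18/\eta^2$, $P_j=\lambda^{j-1}U_j$ and $R_j=\lambda^{1-j}U_j'$. By (4), $P_1\preceq\dots\preceq P_6$. For $j\le5$, let $a_j=(P_{j+1}-P_j)^{1/2}$ and $b_j=R_j^{1/2}$. Write $a=\mathrm{row}\{a_j\}$ and $b=\mathrm{row}\{b_j\}$.

Give player 1 five groups of $d$ channels, at stages $1,\dots,5$. Give player 2 one group of $d$ channels, at stage $0$. Then $\mathcal S$ consists of the matrices $\mathrm{diag}\{Y,Z'\}$ with $Y$ lower block triangular and $Z'$ arbitrary. Define
$$
\Psi_0=\begin{bmatrix}I&a^T\\a&P_6\end{bmatrix},\qquad
\Phi_0=\begin{bmatrix}I&b^T\\b&\sum_{j=1}^6R_j\end{bmatrix},\qquad
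X=\mathrm{diag}\{Y,Z\},
$$
where $Y_{ij}=-a_iZb_j$ for $i\ge j$ and $Y_{ij}=0$ otherwise.

The $(1,1)$ block of $\Psi_0X\Phi_0$ is $Y+a^TZb$, whose lower block triangular part vanishes. The $(2,2)$ block is
$$
\sum_{j=1}^6P_6ZR_j-\sum_{1\le j\le i\le5}(P_{i+1}-P_i)ZR_j=\sum_{j=1}^6P_jZR_j,
$$
which equals (5). So $T=\mathcal P_{\mathcal S}(\Psi_0X\Phi_0)$ has norm at most $1$, and $X$ solves (2). The entry of $Z$ at the root is $x^k/4$.

**Step 3: Conditioning.** We have
$$
\Psi_0=\begin{bmatrix}I&0\\a&I\end{bmatrix}\begin{bmatrix}I&0\\0&P_1\end{bmatrix}\begin{bmatrix}I&a^T\\0&I\end{bmatrix},
$$
and $\Phi_0$ factors in the same way with $b$ and $R_6$. Here $\|a\|^2\le3\lambda^5$, $\|b\|^2\le15$, $P_1\succeq(\eta^2/6)I$ and $R_6\succeq\lambda^{-5}(\eta^2/6)I$. Hence $\Psi_0^{\pm1}$ and $\Phi_0^{\pm1}$ have norm at most $\bar c\,\eta^{-12}$. ∎

### C. A weakly coupled team

The second example starts from a Cauchy matrix, familiar from the theory of Toeplitz operators with a jump in the symbol [11]. The following estimate is proved in Appendix B.

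**Lemma 2.** Let $0<\beta\le1/14$, and let $\Gamma$ be the $\ell\times\ell$ matrix with $\Gamma_{ij}=\beta/(j-i+\beta)$. Then $\|\Gamma-I\|\le7\beta$, and there is a lower triangular $Z$ with
$$
\mathcal P_\triangle(\Gamma Z)=I,\qquad\|Z\|_F\le2\sqrt\ell,\qquad\|Z\|\ge\ell^\beta/2 .
$$

Since $\Gamma$ is not symmetric, it cannot itself serve as a weight. We pair its antisymmetric part with an antisymmetric operator on a tree.

**Proposition 3.** Let $0<\rho\le1/6$, $0<\beta\le\rho/266$, $k\ge1$ and $\ell=2^k$. There is a team with $\nu=3$ and $\ell\le N=m<2\ell^3$ such that
$$
\|\Phi_0-I\|\le3\rho,\qquad\|\Psi_0-I\|\le133\beta/\rho,\qquad\|X\|\ge\ell^\beta/22 .
$$

*Proof.* Take the complete binary tree of height $2k$. Assign stages $\tau(v)\in\{0,1,2,3\}$ so that vertices at distance one or two have different stages. This can be done from the root downward, by giving each pair of siblings two stages not used by their parent or grandparent.

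The channels are the pairs $(v,i)$ with $1\le i\le\ell$. Each is a separate player and has stage $\tau(v)$. Order them by *decreasing* stage, then by vertex, then by $i$. With this order, $\mathcal P_{\mathcal S}$ removes every block $(v,v')$ with $\tau(v)\ne\tau(v')$, and it acts as $\mathcal P_\triangle$ on each block $(v,v)$.

Let $S$ be the adjacency matrix of the tree. Let $O_{vv'}$ be $1$ if $v'$ is a child of $v$, $-1$ if $v'$ is its parent, and $0$ otherwise. Both matrices have norm at most $3$. Define
$$
\chi_{-1}=0,\qquad\chi_0=1,\qquad 2\chi_{i+1}=\chi_i/6+\chi_{i-1}.
$$
Induction gives $0<\chi_i\le(3/4)^i$ for $i\ge0$. Set $\xi_v=\chi_i$ for vertices at depth $i$, and $\Xi=\mathrm{diag}\{\xi_v\}$. Then $(O\xi)_v=\xi_v/6$ unless $v$ is a leaf, in which case $(O\xi)_v=-\chi_{2k-1}$.

Take $\Gamma$ and $Z$ from Lemma 2, and let $\Gamma_s,\Gamma_a$ be the symmetric and antisymmetric parts of $\Gamma$. Put
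$$
\Psi_0=I\otimes\Gamma_s+\frac6\rho\,O\otimes\Gamma_a,\qquad
\Phi_0=I+\rho\,S\otimes I,\qquad X=\frac1{11}\,\Xi\otimes Z .
$$
Both weights are symmetric. They obey the stated bounds because $\|\Gamma_s-I\|,\|\Gamma_a\|\le7\beta$. In particular, they are within $1/2$ of $I$ and hence positive definite. Expanding,
$$
11\,\Psi_0X\Phi_0=\Xi\otimes\Gamma_sZ+\rho\,\Xi S\otimes\Gamma_sZ+\frac6\rho\,O\Xi\otimes\Gamma_aZ+6\,O\Xi S\otimes\Gamma_aZ .
$$
Every nonzero off-diagonal block joins vertices at distance one or two, so $\mathcal P_{\mathcal S}$ removes it. Since $(O\Xi S)_{vv}=(O\xi)_v$, the remaining block at $v$ is
$$
\mathcal P_\triangle\big(\xi_v\Gamma_sZ+6(O\xi)_v\Gamma_aZ\big).
$$
If $v$ is not a leaf, this equals $\xi_v\mathcal P_\triangle(\Gamma Z)=\xi_vI$. At a leaf, its Frobenius norm is at most
$$
\big(\tfrac32\chi_{2k}+3\chi_{2k-1}\big)\,2\sqrt\ell\le11\,(9\sqrt2/16)^k\le11 .
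$$
Thus $T=\mathcal P_{\mathcal S}(\Psi_0X\Phi_0)$ has norm at most $1$, and $X$ solves (2). The root block of $X$ is $Z/11$, which gives the bound on $\|X\|$. ∎

## IV. Derivation of Main Result

### A. Lower Bounds

*Proof of Theorem 1.* Apply Lemma 1 to Proposition 2 with $\eta=\epsilon\ln2$. Then $M\le\bar c\,\epsilon^{-6}$ and $n=72d\le144\cdot2^k$. By (3), one diagonal entry of $\mathbf Q_{opt}$, in a channel $i$ of player 2, equals $\zeta/(1+s)$, where
$$
\zeta=2^{k(1/2-\epsilon)}/4\ge\gamma .
$$
This proves (a).

For (b), multiply input $i$ by $1+\mu$. The $(i,i)$ entry of $\mathbf Q_{opt}\mathbf G_{22}$ is $\zeta/(1+s)^2$. In the perturbed loop, the transfer function from a disturbance at that input to the $i$-th controller output is therefore
$$
\frac{\zeta}{(1+s)^2-\mu\zeta}.
$$
It has a pole in the closed right half plane whenever $\mu\ge1/\zeta$.

For (c), note that $\lim_{s\to\infty}s\mathbf Q_{opt}=\lim_{s\to\infty}s\mathbf K_{opt}=C_KB_K$. By (1), the $(2,2)$ block of $C_KB_K$ is a submatrix of $-K_2L_2$. It contains the entry $\zeta$, so $\gamma\le(\|\bar K_2\|+\|\hat K_2\|)\|L_2\|$. Proposition 1 gives the claim.

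For (d), orthogonality at the optimum yields
$$
J^2-J_{opt}^2=\|\mathbf G_{12}(\mathbf Q-\mathbf Q_{opt})\mathbf G_{21}\|_2^2\ge M^{-4}\|\mathbf Q-\mathbf Q_{opt}\|_2^2 .
$$
Suppose $\|\mathbf Q\|_\infty<\gamma/4$. Then the $(i,i)$ entry $f$ of $\mathbf Q-\mathbf Q_{opt}$ satisfies $|f(1)|>\gamma/4$. Every scalar $f\in H_2$ obeys $\|f\|_2^2\ge2|f(1)|^2$, so $J^2-J_{opt}^2>\gamma^2/(8M^4)$. Since $J_{opt}^2\le\|\mathbf G_{11}\|_2^2\le M^4n$, it follows that $J^2-J_{opt}^2>c_Mn^{-2\epsilon}J_{opt}^2$. ∎

*Proof of Theorem 2.* Apply Lemma 1 to Proposition 3 with $\rho=c_0\delta_2$ and $\beta=c_0^2\delta_1\delta_2$. For a small enough absolute constant $c_0$, the hypotheses hold with $\kappa=\sqrt2$, and (3) gives $\delta_c\le\delta_1$ and $\delta_e\le\delta_2$. Finally,
$$
\|\mathbf Q_{opt}\|_\infty\ge\|X\|\ge(N/2)^{\beta/3}/22. \qquad ∎
$$

### B. The Optimality Condition in Schatten Norms

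For a complex matrix-valued $q\in L_2(\mathbb R)$, define the finite rank operator $\hat qf=\int q(t)f(t)\,dt$. For $2\le r\le\infty$, let $|q|_r$ be its Schatten $r$-norm. Thus $|q|_2$ is the $L_2$ norm of $q$, and $|q|_\infty\le|q|_r\le|q|_2$. We use three facts.

1. Left or right convolution with a matrix measure increases $|q|_r$ by at most a factor equal to its total variation. Indeed, time shifts and constant matrix factors act on $\hat q$ by left or right multiplication.
2. The restriction $\mathcal P_+$ to $t\ge0$ is a contraction, since it multiplies $\hat q$ on the right by a projection.
3. $\mathcal P_\triangle$ acts on $\hat q$ as block triangular truncation. Its norm $t_r$ satisfies $t_2=1$ and $t_r\le\bar c\,r$ for $2\le r<\infty$, whatever the number and sizes of the blocks. This is the theorem of Matsaev and Gohberg–Krein [12, Ch. III]. Also $t_\infty\le1+\lceil\log_2N\rceil$, since repeated halving splits the triangle into that many direct sums of submatrices.

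Let $g_{11},g_{12},g_{21}$ be the impulse responses of $\mathbf G_{11},\mathbf G_{12},\mathbf G_{21}$, and write $g^\sim(t)=g(-t)^T$. Because $\|e^{At}\|\le e^{-t/2}$, the measures $g_{12}$ and $g_{21}$ have total variation at most $3M^2$. Hence $\psi=g_{12}^\sim*g_{12}$ and $\phi=g_{21}*g_{21}^\sim$ have total variation at most $9M^4$. All four measures have first absolute moment at most $\bar c_M$. Put
$$
\mathcal P=\mathcal P_+\mathcal P_\triangle,\qquad\mathcal Mq=\psi*q*\phi,\qquad q_0=-g_{12}^\sim*g_{11}*g_{21}^\sim .
$$
By the projection theorem, the impulse response $q$ of $\mathbf Q_{opt}$ satisfies
$$
\mathcal P\mathcal Mq=\mathcal Pq_0,\qquad q=\mathcal Pq. \tag{6}
$$
The operator $\mathcal M$ has norm at most $\Lambda=81M^8$ for every $r$. For $r=2$ it is self-adjoint and at least $M^{-4}I$. So (6) has a unique solution for any $q_0\in L_2$. Let $\sigma_r$ be the norm of the solution map $q_0\mapsto q$ with respect to $|\cdot|_r$.

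**Lemma 3.** For $2\le r\le\infty$, we have $\|\mathbf Q_{opt}\|_\infty\le\bar c_M(1+\sigma_r)^2n^{1/r}$.

*Proof.* The operators associated with $g_{11}$ and $tg_{11}$ have rank at most $n$ and norm at most $\bar c_M$. Multiplication by $t$ obeys the product rule with respect to convolution. Fact 1 therefore gives $|q_0|_r+|tq_0|_r\le\bar c_Mn^{1/r}$. By definition, $|q|_r\le\sigma_r|q_0|_r$.

Since $\mathbf Q_{opt}$ is rational and stable, $tq\in L_2$. Multiplication by $t$ commutes with $\mathcal P$, so (6) gives
$$
\mathcal P\mathcal M(tq)=\mathcal P\big(tq_0-(t\psi)*q*\phi-\psi*q*(t\phi)\big).
$$
Thus $|tq|_r\le\sigma_r(|tq_0|_r+\bar c_M|q|_r)$.

For a unit vector $v$, the function $f(t)=e^{-j\omega t}v/(1+t)$ on $t\ge0$ has unit $L_2$ norm. The operator associated with $(1+t)q$ maps $f$ to $\mathbf Q_{opt}(j\omega)v$. Hence $\|\mathbf Q_{opt}\|_\infty\le|q|_r+|tq|_r$. ∎

### C. Upper Bounds

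*Proof of Theorem 3.* For (a) we use an interpolation argument of the kind Meyers [13] applied to elliptic equations. Let $\mathcal R=\mathcal P(I-\mathcal M/\Lambda)$. The solution map of (6) is $\Lambda^{-1}\sum_{k\ge0}\mathcal R^k\mathcal P$.

For $r=2$, the norm of $\mathcal R$ is at most $1-\mu$, where $\mu=1/(81M^{12})$. For $r=4$, it is at most $2t_4\le e^{c_1}$, for an absolute constant $c_1\ge1$. Put $\vartheta=\mu/(4c_1)$ and $1/r=1/2-\vartheta/4$. The Riesz–Thorin theorem for Schatten classes [12, Ch. III] bounds the norm of $\mathcal R$ at this $r$ by
$$
(1-\mu)^{1-\vartheta}e^{c_1\vartheta}\le e^{-\mu/2+\mu/4}<1 .
$$
So $\sigma_r\le\bar c_M$, and Lemma 3 proves (a).

For (b) and (c), we may assume $\delta_c\le\delta_e$. Indeed, transposing the plant and reversing the order of the players exchanges these two numbers and preserves $M$, $n$ and $\|\mathbf Q_{opt}\|_\infty$. Write $\mathcal M=\mathcal M_0+\mathcal M_1$, where
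$$
\mathcal M_0q=H^TH\,(q*\phi),\qquad\mathcal M_1q=\psi_1*q*\phi .
$$
The norm of $\mathcal M_1$ is at most $9M^4\delta_c$ for every $r$.

We first solve (6) with $\mathcal M_0$ in place of $\mathcal M$. For causal $q$, regard $\hat q$ as an operator on $\bigoplus_iL_2(\mathbb R_+;\mathbb C^{p_i})$, where $p_i$ is the number of measurements of player $i$. The operator associated with $\mathcal P_+\mathcal M_0q$ is then $H^TH\hat q\,\mathcal T$. Here $\mathcal T$ is the compression to $\mathbb R_+$ of convolution with $\phi(-t)$, so $M^{-2}I\preceq\mathcal T\preceq9M^4I$.

Block Cholesky factorization gives $H^TH=R^*R$ and $\mathcal T=SS^*$, where $R^{\pm1}$ and $S^{\pm1}$ are lower block triangular with norm at most $\bar c_M$. Restrict $\hat q_0$ to $\mathbb R_+$ and put $Y=R^{-*}\hat q_0S^{-*}$. The solution is
$$
\hat q=R^{-1}\mathcal P_\triangle(Y)\,S^{-1},
$$
because this operator is lower block triangular and the residual $R^*(\mathcal P_\triangle Y-Y)S^*$ is strictly upper block triangular. The corresponding solution map $\mathcal N$ thus has norm at most $\bar c_Mt_r$.

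The solution of (6) itself satisfies $q=\mathcal N(q_0-\mathcal M_1q)$. Consequently,
$$
t_r\delta_c\le c_M\quad\Longrightarrow\quad\sigma_r\le\bar c_Mt_r .
$$
For (b), take $r=c_M'/\delta$, with $c_M'$ small enough that this condition holds. Then $r\ge2$ for sufficiently small $\delta$, depending only on $M$. For (c), take $r=\infty$. In both cases, Fact 3 and Lemma 3 complete the proof. ∎

## V. Conclusion and Future Work

The architecture of [3] does not inherit the dimension-free bounds of centralized LQG control. On $M$-regular plants, the worst-case exponent of the peak gain is below $1/2$ for each $M$ and tends to $1/2$ as $M$ grows, already for two players. For long chains and fixed $M\ge M_0$, the exponent is comparable to the distance $\delta\le1$ from separability.

Our examples are asymptotic, and they use the cross terms $F^TH$ and $WV^T$ that [3] allows. They concern operator norms, and they do not settle the nonsingularity or the Euclidean condition number of the linear system in [3]. When both $\delta_c$ and $\delta_e$ are small, our bounds on the exponent are of order $\delta_c\delta_e$ from below and $\min\{\delta_c,\delta_e\}$ from above. Closing this gap is left for future work.

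## Appendix

### A. Proof of Proposition 1

Let $X$ be the stabilizing solution of the control Riccati equation with data $(A,B,F,H)$. It gives the optimal full-information cost, and $u=0$ is admissible. Hence
$$
0\preceq X\preceq\int_0^\infty e^{A^Tt}F^TFe^{At}\,dt\preceq M^2I .
$$
The gain $K=-(H^TH)^{-1}(B^TX+H^TF)$ therefore has norm at most $2M^5$. By duality, so does the Kalman gain $L$.

For $N=2$, the gain $\hat K_2$ comes from the Riccati equation with data $(A_{22},B_{22},-HK^b,HE)$, where $K^b$ is the second block column of $K=K_1$ [3, Sec. III-A]. These data are bounded by $\bar c_M$, with $A_{22}+A_{22}^T\preceq-I$ and $(HE)^THE\succeq M^{-2}I$. The same estimate thus applies to $\hat K_2$ and, by duality, to $\hat L_1$.

The centralized optimum is
$$
\mathbf Q=-\mathbf M\,(H^TH)^{1/2}K(sI-A)^{-1}L\,(VV^T)^{1/2}\,\mathbf N,
$$
where $\mathbf M,\mathbf N$ are stable, $\mathbf G_{12}\mathbf M$ is inner and $\mathbf N\mathbf G_{21}$ is co-inner; see [4] or [3, App. B]. Assumption 1 gives $\|\mathbf M\|_\infty,\|\mathbf N\|_\infty\le M$ and $\|(sI-A)^{-1}\|_\infty\le2$. Hence $\|\mathbf Q\|_\infty\le8M^{14}$. ∎

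### B. Proof of Lemma 2

The diagonal entries of $\Gamma$ equal $1$. For $a=j-i\ne0$,
$$
\Gamma_{ij}=\frac\beta a-\frac{\beta^2}{a(a+\beta)} .
$$
By Hilbert's inequality, the first terms form a matrix of norm at most $\pi\beta$. Since $a(a+\beta)\ge a^2/2$, the second terms have absolute row and column sums at most $2\pi^2\beta^2/3$. Thus $\|\Gamma-I\|\le7\beta\le1/2$.

Every trailing principal submatrix of $\Gamma$ therefore has an inverse of norm at most $2$. So $\mathcal P_\triangle(\Gamma Z)=I$ determines a lower triangular $Z$ column by column, and each column has norm at most $2$. This bounds $\|Z\|_F$.

Fix a column $k$, let $s_k=\sum_jZ_{jk}$, and define
$$
f(x)=\sum_{j=k}^{\ell}\frac{\beta Z_{jk}}{j+\beta-x}.
$$
The equations for this column say that $f(k)=1$ and $f(k+1)=\dots=f(\ell)=0$. The zeros and the behavior at infinity force
$$
f(x)=\beta s_k\,\frac{\prod_{j=k+1}^{\ell}(j-x)}{\prod_{j=k}^{\ell}(j+\beta-x)} .
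$$
Setting $x=k$ and using $(1+1/a)^\beta\le1+\beta/a$ gives
$$
s_k=\prod_{a=1}^{\ell-k}\Big(1+\frac\beta a\Big)\ge(\ell-k+1)^\beta .
$$
Testing $Z$ on the all-ones vector, we obtain $\|Z\|\ge\ell^{-1}\sum_ks_k\ge\ell^\beta/(1+\beta)\ge\ell^\beta/2$. ∎
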